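# SHARED NEIGHBOR PROBABILITIES: A SHORT PROOF OF THE INFINITE-DIMENSIONAL LIMIT

Claude

*Autonomous unpublished manuscript*

**Abstract**

Take $n$ independent observations from a density on $\mathbb R^d$, and let $p_2(r,s)$ be the probability that the $r$th nearest neighbor of the first is also the $s$th nearest neighbor of the second. For continuous densities, Schilling showed that $np_2(r,s)$ has a limit as $n\to\infty$ which does not involve the density, and that this limit tends to 1 as $d\to\infty$. A short elementary proof is given, valid for every density. It shows in addition that the limit in $n$ lies within $3(r^2+s^2)(3/4)^{d/2}$ of 1 for all $r$, $s$ and $d$.

NEAREST NEIGHBORS; POISSON PROCESS; HIGH DIMENSION

## 1. Introduction and motivation

The variance of a statistic built from near neighbors depends on how often two observations select the same neighbor. This frequency enters the null distributions of nearest-neighbor two-sample tests (Schilling (1986b), Henze (1988)) and of graph-based correlation coefficients (Han and Huang (2022), Gao et al. (2026)). In dimensions above one it is usually computed numerically, so a simple value for large dimensions is useful.

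Let $X_1,\dots,X_n$ be i.i.d. with density $f$ on $\mathbb R^d$. Write $R_{ij}=r$ when $X_j$ is the $r$th closest of the other observations to $X_i$ in Euclidean distance; ties have probability zero. For positive integers $r$ and $s$, the neighbor-sharing probability is

$$p_2(r,s)=(n-2)P(R_{13}=r,\ R_{23}=s).$$

The main result of Schilling (1986a, Theorems 3.1 and 4.3) is that, for continuous $f$, the limit $p_2'(r,s)=\lim_{n\to\infty}np_2(r,s)$ exists, is free of $f$, and satisfies

$$\lim_{d\to\infty}p_2'(r,s)=1. \tag{1.1}$$

Schilling first reduces $p_2'(r,s)$, by three changes of variables, to a multinomial sum of trigonometric double integrals. He then isolates the dominant term, localizes it at the angle $\pi/4$, and evaluates it with beta integrals and Stirling's formula.

The proof given here does not evaluate $p_2'(r,s)$. If $X_1$ and $X_2$ ranked the other points independently, the answer would be exactly 1. There are two sources of dependence: one of the two points may be counted by the other, and a further point may be counted by both. Each requires a point to fall in the intersection of two balls, and the parallelogram law shows that both intersections are small. The outcome, for every density and all $r,s,d\ge1$, is

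$$|p_2'(r,s)-1|\le 3(r^2+s^2)(3/4)^{d/2}.$$

Section 2 takes the limit in $n$, and Section 3 proves the inequality. These two sections are the whole proof. Apart from basic integration theory, they assume only Lebesgue's differentiation theorem and elementary facts about Poisson counts. Section 4 discusses earlier work and gives three supplements, one of which recovers Schilling's finite-dimensional formula.

## 2. Neighbor-sharing in a fixed dimension

Let $V$ denote volume, $I(\cdot)$ an indicator, $S(x,\rho)$ the open ball with center $x$ and radius $\rho$, and $K_d$ the volume of the unit ball. Put

$$B_u=S(u,\|u\|).$$

A point at $u$ has the origin as its $r$th neighbor exactly when $B_u$ contains $r-1$ other points. Let $N(\cdot)$ count the points of a Poisson process of unit intensity on $\mathbb R^d$, and define

$$F(u,v)=P\big(N(B_u)+I(v\in B_u)=r-1,\ \ N(B_v)+I(u\in B_v)=s-1\big). \tag{2.1}$$

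We show that $np_2(r,s)$ converges to the integral of $F$.

Set $k=\max(r,s)$ and draw an arrow from $X_i$ to $X_j$ whenever $R_{ij}\le k$. The following lemma is the cone argument of Stone (1977).

**Lemma 2.1.** *There is a constant $M=M(d,k)$ such that no point receives more than $M$ arrows.*

*Proof.* Place the point at the origin. By compactness of the unit sphere, $\mathbb R^d$ is covered by finitely many cones, in each of which any two nonzero vectors make an angle less than $\pi/3$. If $y$ and $u$ lie in one cone and $0<\|y\|\le\|u\|$, then $\|y\|^2<2\langle y,u\rangle$, that is, $y\in B_u$. Among any $k+1$ sample points in a cone, the farthest from the origin therefore sends it no arrow. So each cone supplies at most $k$ arrows. ∎

Let $W$ be the number of ordered pairs $i\ne j$ with $R_{i3}=r$ and $R_{j3}=s$, so that

$$EW=(n-1)p_2(r,s).$$

Fix $L>0$. Call an arrow of length $\ell$ *short* if $K_d\ell^d\le L/n$, and *long* otherwise. Let $W_L$ count those pairs in $W$ whose arrows to $X_3$ are both short. By the lemma, $W_L\le W\le M^2$.

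*Short arrows.* Almost surely $X_3$ is a Lebesgue point of $f$ at which $f$ is positive. Condition on $X_3=x$ for such an $x$, and put $Y_i=(nf(x))^{1/d}(X_i-x)$. This leaves all ranks unchanged. The $Y_i$, $i\neq3$, are independent with density $f_n/n$, where

$$f_n(y)=f\big(x+(nf(x))^{-1/d}y\big)\big/f(x).$$

The Lebesgue point property says that $f_n\to1$ in $L^1$ on bounded sets. By the Poisson limit of the multinomial distribution, the numbers of these $Y_i$ in finitely many bounded Borel sets converge jointly in law to the corresponding counts of $N$. The same holds if $Y_1$ and $Y_2$ are left out.

Given $Y_1=u$ and $Y_2=v$, the probability $F_n(u,v)$ that $R_{13}=r$ and $R_{23}=s$ is (2.1) with $N$ replaced by the counts of $Y_4,\dots,Y_n$. Hence $F_n\to F$ pointwise, and $0\le F_n\le1$. An arrow between $X_i$ and $X_3$ is short exactly when $Y_i$ lies in the closed ball $\Lambda$ about the origin with volume $Lf(x)$. Thus

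$$E(W_L\mid X_3=x)=\frac{(n-1)(n-2)}{n^2}\int_\Lambda\!\int_\Lambda F_n(u,v)f_n(u)f_n(v)\,du\,dv\ \longrightarrow\ \int_\Lambda\!\int_\Lambda F\,du\,dv.$$

Average over $x$ by bounded convergence, using $W_L\le M^2$, and then let $L\to\infty$ by monotone convergence. This gives

$$\lim_{L\to\infty}\lim_{n\to\infty}EW_L=\int_{\mathbb R^d}\!\int_{\mathbb R^d}F\,du\,dv\le M^2. \tag{2.2}$$

*Long arrows.* Each long arrow into $X_3$ belongs to at most $2M$ of the pairs counted by $W-W_L$. By exchangeability, the expected number of long arrows entering $X_3$ equals the expected number leaving it. At most $k$ arrows leave $X_3$, and none of them is long if $\Lambda$ contains at least $k$ of the $Y_i$, $i\ne3$. Therefore

$$\limsup_{n\to\infty}E(W-W_L)\le 2Mk\int P\big(N(\Lambda)<k\big)f(x)\,dx.$$

Since $V(\Lambda)=Lf(x)$, the right side tends to 0 as $L\to\infty$. Together with (2.2), this establishes the first theorem.

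**Theorem 2.1.** *For every $d\ge1$, every density $f$ on $\mathbb R^d$ and all positive integers $r,s$, the limit $p_2'(r,s)=\lim_{n\to\infty}np_2(r,s)$ exists and equals*

$$\int_{\mathbb R^d}\!\int_{\mathbb R^d}F(u,v)\,du\,dv.$$

*In particular, it does not depend on $f$.*

## 3. The infinite-dimensional value

Write $\lambda=(3/4)^{d/2}$. The dimension enters the argument only through the following familiar bound.

**Lemma 3.1.** *If two balls have radii at most $\rho$ and centers at least $\rho$ apart, their intersection has volume at most $\lambda K_d\rho^d$.*

*Proof.* If the centers are $x_1,x_2$ and $y$ lies in both balls, then

$$\big\|y-\tfrac12(x_1+x_2)\big\|^2=\tfrac12\|y-x_1\|^2+\tfrac12\|y-x_2\|^2-\tfrac14\|x_1-x_2\|^2\le\tfrac34\rho^2.\qquad∎$$

Let $\pi_j(a)=e^{-a}a^j/j!$, with $\pi_{-1}=0$, and abbreviate $a=V(B_u)$ and $b=V(B_v)$. The set $\{u:V(B_u)\le t\}$ is a ball of volume $t$. Integrating a function of $a$ over $u\in\mathbb R^d$ is therefore the same as integrating it over $a\in(0,\infty)$. In particular,

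$$G(u,v)=\pi_{r-1}(a)\,\pi_{s-1}(b)\qquad\text{satisfies}\qquad\iint G\,du\,dv=1. \tag{3.1}$$

To compare $F$ with $G$, fix $u\neq0$ and let $v$ range over the ball $\|v\|<\|u\|$, which has volume $a$. There are two cases.

(i) $v\in B_u$. These $v$ form the set $S(0,\|u\|)\cap B_u$, whose volume is at most $\lambda a$ by Lemma 3.1. The event in (2.1) now requires $N(B_u)=r-2$, so

$$|F-G|\le F+G\le\pi_{r-2}(a)+\pi_{r-1}(a).$$

(ii) $v\notin B_u$. Now $\|u-v\|\ge\|u\|>\|v\|$. Both indicators in (2.1) vanish, and Lemma 3.1 shows that $c=V(B_u\cap B_v)$ is at most $\lambda a$. With $A=\{N(B_u)=r-1\}$,

$$F-G=\pi_{r-1}(a)\,\big\{P(N(B_v)=s-1\mid A)-P(N(B_v)=s-1)\big\}.$$

If $B_v$ is replaced by $B_v\setminus B_u$, the two probabilities in braces become equal, because counts in disjoint sets are independent. The replacement matters only when $B_u\cap B_v$ contains a point. It therefore changes the first probability by at most $E(N(B_u\cap B_v)\mid A)=(r-1)c/a$, and the second by at most $EN(B_u\cap B_v)=c$. Hence

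$$|F-G|\le\lambda(r-1+a)\,\pi_{r-1}(a). \tag{3.2}$$

Case (i) occupies volume at most $\lambda a$, and case (ii) volume at most $a$. Integrating over $v$ and then over $u$ gives

$$\begin{aligned}
\iint_{\|v\|<\|u\|}|F-G|\,dv\,du&\le\lambda\int_0^\infty a\,\{\pi_{r-2}(a)+(r+a)\pi_{r-1}(a)\}\,da\\
&=\lambda\{(r-1)+r^2+r(r+1)\}\ \le\ 3r^2\lambda.
\end{aligned}$$

Interchanging $(u,r)$ with $(v,s)$ bounds the integral over $\|u\|<\|v\|$ by $3s^2\lambda$. In view of Theorem 2.1 and (3.1), the proof of the main result is complete.

**Theorem 3.1.** *For every density on $\mathbb R^d$ and all positive integers $r$, $s$ and $d$,*

$$|p_2'(r,s)-1|\le3(r^2+s^2)(3/4)^{d/2}.$$

*In particular, $p_2'(r,s)\to1$ as $d\to\infty$ for all fixed $r$ and $s$.*

The convergence also holds when the ranks grow with the dimension, provided that $\max(r,s)=o((4/3)^{d/4})$. Throughout, the limit in $n$ is taken first.

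## 4. Related work and additional results

Newman et al. (1983) showed that the number of Poisson points having a given point as nearest neighbor is asymptotically Poisson with mean 1 as $d\to\infty$. The viewpoint used here goes back to that work: the receiving point is placed at the origin, and the balls $B_u$ become nearly disjoint in high dimension.

Yao and Simons (1996) proved that the counts for the different ranks are asymptotically independent Poisson variables. Their proof uses Rényi's characterization of the Poisson process and a representation by sums of dependent Bernoulli variables. Statement (1.1) is the second-moment counterpart of their theorem. It does not follow from convergence in law alone, since the bound $M$ grows with $d$.

Integrals centered at the shared neighbor, as in Theorem 2.1, are due to Henze (1987), (1988) for almost everywhere continuous densities. Han and Huang (2022) use this form for $r=s=1$; their Lemma 1.1 states that the value is below 2 and has upper limit at most 1. The use of Lebesgue points to handle arbitrary densities is also standard; see Devroye (1988) and Penrose and Yukich (2003). Section 2 is thus a short arrangement of known ideas.

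Schilling (1986a) already separates the configurations of cases (i) and (ii), and he bounds the overlap by a power of $3/4$, which he obtains by integration. The simplification offered here is the comparison with $G$ through (3.2). It treats all ranks at once and holds in each dimension. No expansion over the number of common points is needed, nor any distribution of angles, nor any passage to the limit in $d$ under an integral. I have not compared the argument line by line with those of Newman et al., Henze, or Yao and Simons, and I claim no priority for its individual steps.

None of the following supplements is needed for Theorems 2.1 and 3.1.

4.1. *The finite-dimensional formula.* Let $d>1$ and $\|v\|<\|u\|$. Put $\rho=\|v-u\|/\|u\|$, and let $\theta$ be the angle at $u$ in the triangle $0,u,v$. Then $\|v\|/\|u\|=D=(1-2\rho\cos\theta+\rho^2)^{1/2}$, so the condition $\|v\|<\|u\|$ reads $\rho<2\cos\theta$.

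By similarity, the sets $B_u\cap B_v$, $B_u\setminus B_v$ and $B_v\setminus B_u$ have volumes $aQ$, $a(1-Q)$ and $aH$, where $Q$ and $H=D^d-Q$ depend only on $\rho$, $\theta$ and $d$. Put $\alpha=I(\rho\ge1)$ and $\beta=I(\rho\ge D)$. If the first set holds $l$ points, the event in (2.1) requires $\delta=r-l+\alpha-2$ points in the second and $\varepsilon=s-l+\beta-2$ in the third. Thus

$$F=\sum_l\pi_l(aQ)\,\pi_\delta(a(1-Q))\,\pi_\varepsilon(aH),$$

where the sum is over those $l\geq 0$ with $\delta,\varepsilon\ge0$. Polar coordinates about $u$ replace $dv$ by $a(d-1)(K_{d-1}/K_d)\rho^{d-1}\sin^{d-2}\theta\,d\rho\,d\theta$, and the integral over $a$ is a gamma integral. It follows that $p_2'(r,s)=J(r,s)+J(s,r)$, where

$$J(r,s)=(d-1)\frac{K_{d-1}}{K_d}\int_0^{\pi/2}\!\!\int_0^{2\cos\theta}\sum_l\frac{(l+\delta+\varepsilon+1)!}{l!\,\delta!\,\varepsilon!}\,\frac{Q^l(1-Q)^\delta H^\varepsilon}{(1+H)^{l+\delta+\varepsilon+2}}\,\rho^{d-1}\sin^{d-2}\theta\,d\rho\,d\theta.$$

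Splitting the domain according to $(\alpha,\beta)$ gives formula (3.1) of Schilling (1986a).

4.2. *Mutual neighbors.* Let $p_1(r,s)=P(R_{12}=r,\ R_{21}=s)$. Repeat Section 2 with $W$ equal to the number of $i$ such that $R_{i3}=r$ and $R_{3i}=s$. Now $W\le1$, $EW=(n-1)p_1(r,s)$, and there is a single integration variable. The result, for every density, is

$$p_1'(r,s)=\lim_{n\to\infty}np_1(r,s)=\int P\big(N(B_u)=r-1,\ N(S(0,\|u\|))=s-1\big)\,du.$$

Lemma 3.1 applies to these two balls. The argument of case (ii) shows that the integrand differs from $\pi_{r-1}(a)\pi_{s-1}(a)$ by at most the right side of (3.2). Integrating over $a$ gives

$$\left|p_1'(r,s)-\binom{r+s-2}{r-1}2^{1-r-s}\right|\le(2r-1)(3/4)^{d/2}.$$

This contains Schilling's other infinite-dimensional limit (his Theorem 4.1), which he deduced from a formula of Cox (1981).

4.3. *The exponential rate.* The number $3/4$ in Theorem 3.1 cannot be lowered. To see this, take $r=s=1$, $d>1$ and $\|v\|<\|u\|$. Put $\kappa=K_{d-1}/K_d$. Enclosing the unit ball in a cylinder shows that $\kappa\ge\frac12$.

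In case (i), $F=0$ and $G\ge e^{-2a}$. The set of such $v$ contains an open double cone with apexes $0$ and $u$ and base radius $\sqrt3\,\|u\|/2$. This cone has volume $a\kappa d^{-1}(3/4)^{(d-1)/2}$.

In case (ii), $F-G=e^{-a-b}(e^c-1)\le ce^{-a}$, because $c\le b$. Since $B_u=\{y:\|y\|^2<2\langle y,u\rangle\}$, we have $B_u\cap B_v\subset B_{(u+v)/2}$. Hence $c\le a\{(1+t)/2\}^{d/2}$, where $t=\langle u,v\rangle/\|u\|^2$. Slicing perpendicular to $u$ gives

$$\int_{\|v\|<\|u\|}c\,dv\le a^2\kappa\int_{-1}^1\big\{\tfrac12(1+t)(1-t^2)\big\}^{(d-1)/2}dt\le2a^2\kappa\,(16/27)^{(d-1)/2}.$$

Integrating both contributions over $a$, and doubling to account for $\|u\|<\|v\|$, yields

$$1-p_2'(1,1)\ge\kappa\Big\{\frac1{2d}\Big(\frac34\Big)^{(d-1)/2}-8\Big(\frac{16}{27}\Big)^{(d-1)/2}\Big\}.$$

With Theorem 3.1, this shows that $|1-p_2'(1,1)|^{2/d}\to3/4$.

The smaller rate $(16/27)^{d/2}$ is known from the problem in which the points of one Poisson process choose neighbors in a second, independent process, so that case (i) plays no special role. See Yao (2014), and Alishahi and Sharifitabar (2008) for the related variance of the volume of a Voronoi cell.

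## References

ALISHAHI, K. AND SHARIFITABAR, M. (2008) Volume degeneracy of the typical cell and the chord length distribution for Poisson–Voronoi tessellations in high dimensions. *Adv. Appl. Prob.* **40**, 919–938.

COX, T. F. (1981) Reflexive nearest neighbours. *Biometrics* **37**, 367–369.

DEVROYE, L. (1988) The expected size of some graphs in computational geometry. *Comput. Math. Appl.* **15**, 53–64.

GAO, M., HAN, F. AND LI, Q. (2026) Limit theorems of Azadkia–Chatterjee's conditional graph correlation. arXiv:2606.15433.

HAN, F. AND HUANG, Z. (2022) Azadkia–Chatterjee's correlation coefficient adapts to manifold data. arXiv:2209.11156.

HENZE, N. (1987) On the fraction of random points with specified nearest-neighbour interrelations and degree of attraction. *Adv. Appl. Prob.* **19**, 873–895.

HENZE, N. (1988) A multivariate two-sample test based on the number of nearest neighbor type coincidences. *Ann. Statist.* **16**, 772–783.

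NEWMAN, C. M., RINOTT, Y. AND TVERSKY, A. (1983) Nearest neighbors and Voronoi regions in certain point processes. *Adv. Appl. Prob.* **15**, 726–751.

PENROSE, M. D. AND YUKICH, J. E. (2003) Weak laws of large numbers in geometric probability. *Ann. Appl. Prob.* **13**, 277–303.

SCHILLING, M. F. (1986a) Mutual and shared neighbor probabilities: finite- and infinite-dimensional results. *Adv. Appl. Prob.* **18**, 388–405.

SCHILLING, M. F. (1986b) Multivariate two-sample tests based on nearest neighbors. *J. Amer. Statist. Assoc.* **81**, 799–806.

STONE, C. J. (1977) Consistent nonparametric regression. *Ann. Statist.* **5**, 595–620.

YAO, Y.-C. (2014) Rate of Poisson approximation for nearest neighbor counts in large-dimensional Poisson point processes. *Statist. Prob. Lett.* **92**, 143–147.

YAO, Y.-C. AND SIMONS, G. (1996) A large-dimensional independent and identically distributed property for nearest neighbor counts in Poisson processes. *Ann. Appl. Prob.* **6**, 561–571.
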